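# Pricing Fresh Data for Interfering Destinations with Private Age Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sells status updates to many destinations over a shared channel. Each destination privately knows its age-of-information (AoI) cost, which may be any nondecreasing function. We assume independent destinations, a constant cost per update, and schedules that repeat every $T$ slots, with $T$ a power of two. We study *tier pricing*, which sells nested subscriptions to $1,2,4,\dots,T/2$ equally spaced updates. For arbitrary priors, offering random tier menus to the destinations one at a time comes within a factor $O(\kappa(\log\log T+\log(1/\varepsilon)))$ of the expected profit of every arbitrage-free mechanism, including auctions and lotteries. Here $\varepsilon$ is that mechanism's profit margin, and $\kappa$ is the largest number of mutually non-interfering destinations within two hops of one destination. With one collision domain and free updates the factor is $O(\log\log T)$, and we prove that this is tight. Against time-dependent prices with subscription fees, the dependence on $T$ disappears. Two further results concern one destination and free updates. Tiers can beat time-dependent, subscription-based and arbitrage-free quantity-based pricing simultaneously by a factor $\Omega(\sqrt{\log T})$. Without the arbitrage constraint, the worst-case advantage of deterministic menus over tiers is $\exp((\pi\sqrt{2/3}+o(1))\sqrt T)$.

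## I. Introduction

### A. Motivations

Traffic maps, market quotes and sensor readings lose value as they age, and users differ in how they lose it. A controller may have a hard deadline, a forecaster may suffer gradually, and one customer may run both. The age of information [2] describes each user by a cost function of the time since the last update.

Zhang, Arafa, Huang and Poor [1] asked how a source should price updates for such a user. They considered one destination whose cost function is known, and showed that a subscription then extracts the whole surplus. They left two directions open: several destinations coupled by interference, and incomplete information. This paper treats both at once.

**Question 1.** *How should a source sell updates over a shared channel when each destination's entire AoI cost function is private?*

### B. Approaches and Challenges

We use a slotted, periodic version of the model in [1], without discounting. Three of our pricing schemes come from [1], and the fourth is the one we recommend.

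- *Time-dependent pricing* gives each slot its own price.
- *Quantity-based pricing* charges by the number of updates and lets the destination choose their times.
- *Subscription-based pricing* charges a fee and a constant price per update.
- *Tier pricing* sells nested periodic feeds whose rates are powers of two.

Our benchmark is the class of *arbitrage-free* mechanisms, in which no destination gains by combining several purchases. This requirement is standard in data markets [6], [7]. Tiers satisfy it because they are nested. Quantity-based pricing need not, since a destination can buy several small allowances and stagger them.

**Question 2.** *How much can a source gain over tiers by designing and pricing arbitrary schedules?*

There are three difficulties. A destination's private information has $T$ dimensions, with arbitrary correlation among them. Rounding its cost function by a constant factor can completely change what it buys. Finally, destinations compete for slots whose values depend on which other slots they hold.

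Our results are as follows. They assume a constant cost per update and independence across destinations.

- *Many destinations.* Sequential tier pricing loses a factor $O(\kappa(\log\log T+\log(1/\varepsilon)))$ against any arbitrage-free mechanism with profit margin $\varepsilon$. The interference parameter $\kappa$ is $1$ for a single collision domain and at most $25$ for unit-disk interference (Theorem 1).
- *The time dimension.* Against time-dependent prices with subscription fees, the loss is $O(\kappa\log(2/\varepsilon))$ for every $T$ (Theorem 1).
- *Tightness.* The factor $\log\log T$ is necessary even for one destination and free updates (Theorem 2). In that setting the arbitrage-free versions of all three schemes in [1] can lose $\Omega(\sqrt{\log T})$ at once (Proposition 3).
- *The role of arbitrage.* For one destination and free updates, the worst-case gain of unrestricted deterministic menus equals the number of partitions of $T$, up to a polynomial factor (Theorem 3).

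**Table I.** Worst-case ratio of benchmark profit to tier profit, for one collision domain and free updates.

| Benchmark | Destinations | Ratio |
|---|---|---|
| Time-dependent prices with subscription fees | any number | $\Theta(1)$ |
| All arbitrage-free mechanisms | any number | $\Theta(\log\log T)$ |
| All deterministic menus | one | $\exp((\pi\sqrt{2/3}+o(1))\sqrt T)$ |

Section II reviews earlier work and Section III gives the model. Sections IV and V treat one and many destinations. Section VI gives the lower bounds, and Section VII concludes. The proofs are in the Appendix.

## II. Related Work

*Economics of fresh data.* Source pricing under complete information was studied in [1]. In [3], [4] the private information belongs to the suppliers of updates and concerns their sampling costs. Subscriptions in gossip networks are studied in [5]. Here the buyers are privately informed, and their information is a function.

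*Simple and optimal mechanisms.* With correlated values, unrestricted menus can beat simple ones by very large factors [8], [9]. This led to the *buy-many* benchmark, whose non-adaptive form is our arbitrage-free condition. With $T$ items, item pricing approximates it within a tight factor $\Theta(\log T)$ for one buyer [10]. For many subadditive buyers, sequential item pricing achieves $O(\log^2T)$ [11]. These are the best published guarantees we know for our problem. They apply to one collision domain and free updates, where Theorem 1 gives $O(\log\log T)$.

The closest structural result is due to Chawla, Rezvan, Teng and Tzamos [12]. They obtain $\Theta(\log k)$ for one buyer when the items form a partial order of width $k$, and an $\Omega(\log\log n)$ lower bound for additive values over $n$ ordered items. No slot dominates another in our problem, so the width is $T$. A destination with a single hard deadline resembles the two-parameter buyers of [13], [14].

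*Borrowed techniques.* Random scaling of prices is Lemma 3.1 of [10]. The reduction from many buyers to one follows the ex ante approach of [15], [11]. Packing periods that divide one another is classical [16]. Appendix E uses a Cartesian tree and the standard device of charging the smaller side of a split. Theorem 2 adapts the use of nearly disjoint sets in [10]. Theorem 3 combines the geometric type distribution of [9] with Behrend's device of choosing points on a sphere [17].

## III. System Model

### A. System Overview

*1) Updates and AoI.* A frame has $T=2^N$ slots, with $N\ge2$, and is identified with $\mathbb Z_T$. A *schedule* $S\subseteq\mathbb Z_T$ lists the slots in which a destination is updated in every frame. Delivery is instantaneous. The AoI in slot $t$ is
$$\Delta_t(S)=\min\{a\ge0:t-a\in S\},\qquad \Delta_t(\emptyset)=T.$$
The slots of a nonempty schedule cut the circle into *gaps*. Their lengths $x_1,\dots,x_{|S|}$ are the interarrival times and sum to $T$.

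*2) Private AoI costs.* A destination's *type* is a nondecreasing function $f:\{0,\dots,T\}\to\mathbb R$. Types are drawn independently from known priors, which are arbitrary and may differ across destinations. The value of a schedule is the AoI cost it saves per frame. With $w_d=f(d)-f(d-1)\ge0$, this is
$$v(S)=\sum_t\big[f(T)-f(\Delta_t(S))\big]=\sum_{d=1}^Tw_dH_d(S),\qquad H_d(S)=\sum_k\min\{x_k,d\}.\tag{1}$$
For each $d$ there are $T$ *windows* $\{t-d+1,\dots,t\}$, indexed by $t$. The number $H_d(S)$ counts those that meet $S$.

**Lemma 1.**

*(a) $H_d(S)$ is nondecreasing in $d$, and monotone and submodular in $S$.*

*(b) $H_d(S)\le\min\{|S|d,T\}$, with equality if the gap lengths differ by at most one.*

*(c) If $B\subseteq B'$, then $[H_d(B')-H_d(B)]/d$ is nonincreasing in $d$.*

The proof is in Appendix A. By (b), the largest value obtainable from $K$ updates is
$$v[K]=\sum_dw_d\min\{Kd,T\}.$$

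*3) Interference.* The destinations are the vertices of a conflict graph, and adjacent destinations must receive disjoint schedules. Let $\kappa$ be the largest size of an independent set lying within distance two of a single vertex. A complete graph, or single collision domain, has $\kappa=1$. A unit-disk graph has $\kappa\le25$ by an area bound.

*4) Operational cost and pricing.* Each update delivered to a destination costs the source $c\ge0$. An *offer* $(S,p)$ consists of a possibly random schedule and a price $p\ge0$. A *menu* is a set of offers containing $(\emptyset,0)$.

A quantity-based pricing charges $Q(|S|)$, with $Q(0)=0$. A *time-dependent pricing with a subscription fee* charges
$$\pi_0+\sum_{t\in S}p_t\qquad(S\ne\emptyset),\tag{2}$$
where $\pi_0\ge0$ and $p_t\in[0,\infty]$. This form includes both time-dependent and subscription-based pricing.

**Definition 1 (Arbitrage-free menu).** A menu is *arbitrage-free* if, for every finite list of its offers, it has an offer with two properties. Its price is at most their total price, and its schedule can be coupled to contain the union of independent draws of their schedules.

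**Definition 2 (Tier menu).** Tier $j\in\{1,\dots,N\}$ has size $K_j=2^{j-1}$ and consists of the multiples of $T/K_j$. Put $K_0=0$. A *tier menu* offers some of the tiers, each at its cost $cK_j$ plus a nonnegative markup that is nondecreasing in $j$.

Tier menus and menus of the form (2) are arbitrage-free. Rotating a schedule does not change its value, so the source may shift a destination's tiers by a common phase.

### B. Stackelberg Game

**Game 1.**

- In Stage I, the source commits to a *mechanism*. It gives each destination $i$ a menu, which may depend on random coins and on the other destinations' types but not on the type of $i$. The resulting schedules must respect the conflict graph.
- In Stage II, each destination takes an offer maximizing $\mathbb E\,v(S)-p$. Ties may be broken arbitrarily.

We consider mechanisms in which these maxima are attained and expected payments are finite. A mechanism is arbitrage-free if all its menus are. This covers sequential posted prices, truthful auctions with arbitrage-free menus, and Bayesian mechanisms with arbitrage-free interim menus. Collusion between destinations is not modeled.

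Let $R$ be the expected total payment. The *profit* is $\Phi=R-c\sum_i\mathbb E|S_i|$. When $\Phi>0$, the *margin* is $\varepsilon=\Phi/R$. In particular, $\varepsilon=1$ when $c=0$.

## IV. Single-Destination Model

This section converts any arbitrage-free menu into a random tier menu. The conversion does not use the prior, and its guarantee holds for each type separately.

### A. Removing the Operational Cost

We let the shortest windows pay for the updates. Split $w=w'+w''$ by moving weight into $w''$ in increasing order of $d$, until $\sum_dd\,w''_d=c$ or no weight remains. There is then a $d^*\in\{1,\dots,T\}$ with $w'_d=0$ for $d<d^*$ and $w''_d=0$ for $d>d^*$. Let $v'$ and $v''$ be the corresponding valuations.

Let $K^*$ be the largest tier size not exceeding $T/d^*$, so that $K^*\ge T/(2d^*)$. Define the best net value up to a given tier by
$$V(K_j)=\max_{0\le i\le j}\big(v[K_i]-cK_i\big).$$

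**Lemma 2.** *Every schedule satisfies $v''(S)\le c|S|$. For every $K\in\{K_0,\dots,K_N\}$,*
$$v'[\min\{K,K^*\}]\le V(K)\le v'[K].$$

The proof is in Appendix B.

### B. Tier Pricing Scheme

A *ladder* consists of tier sizes $k_1<\dots<k_s$ and finite base markups $0\le q_1\le\dots\le q_s$. Put $k_0=q_0=0$. At *scale* $\alpha$, the ladder offers every tier size $K\in(k_{j-1},k_j]$ at price $cK+\alpha q_j$.

**Lemma 3.** *Let $M\ge1$ satisfy $q_1+\dots+q_j\le Mq_j$ for all $j$, and let $\beta\in(0,1]$. Draw $\alpha\in[\beta/8,M/4]$ with density proportional to $1/\alpha$. Suppose a type satisfies $V(k_j)-V(k_{j-1})\ge X_j/4$ for numbers $X_j\ge0$. Then the expected profit from this type is at least*
$$\frac1{8\ln(2M/\beta)}\sum_{j:\,X_j\ge\beta q_j}\min\{X_j,q_j\}.$$

The proof is in Appendix C. The lemma lets us count each step of a ladder as a separate sale, although the destination buys only one tier.

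### C. Arbitrage-Free Menus

**Proposition 1.** *Fix an arbitrage-free menu and $\eta\in(0,1]$. There is a random tier menu with the following property. Every type for which $(S,p)$ is an optimal offer in the original menu yields expected profit at least*
$$\frac{(1-\eta)p-c\,\mathbb E|S|}{8\ln(4N^2/\eta)}.$$

The proof is in Appendix D. We price each tier by observing how the original menu treats fictitious destinations with one hard deadline, a power of two. A real destination could buy the union of the offers chosen by $N$ such destinations, and this limits what it pays.

We apply Lemma 1(c) only to its *marginal* value over that union, so its utility is never rounded. This reduces the $T$ deadlines to $N=\log_2T$, and random scaling then loses only $O(\log N)$ for fixed $\eta$.

### D. Time-Dependent and Subscription-Based Pricing

**Proposition 2.** *For a menu of the form (2), Proposition 1 holds with the denominator $56\ln(20/\eta)$.*

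The proof is in Appendix E. We insert the slots into the frame roughly from cheapest to most expensive. Seen from a random point of the frame, the resulting splits form a ladder whose markups grow geometrically. Lemma 3 then applies with $M=2$.

## V. Multi-Destination Model

### A. Sequential Tier Pricing

**Algorithm 1.** The input is an independent random tier menu for each destination, possibly offering no tier.

1. Visit the destinations in any fixed order.
2. Call the current destination *eligible* if at most $T/2$ updates per frame have been sold within distance two of it.
3. If it is eligible, show it its menu with probability $1/(4\kappa)$ and let it choose.
4. After all sales, go through the buyers in nonincreasing order of tier size. Give each a phase that avoids its neighbors already placed.

Each destination simply picks its favorite tier, since its value does not depend on its phase.

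### B. Profit Guarantee

**Theorem 1.** *Let the types be independent, with arbitrary priors. Consider any arbitrage-free mechanism with profit $\Phi>0$ and margin $\varepsilon$. There are random tier menus for which Algorithm 1 always produces conflict-free schedules and earns expected profit at least*
$$\frac{\Phi}{256\,\kappa\,\ln\!\big(16(\log_2T)^2/\varepsilon\big)}.$$
*If all menus of the mechanism have the form (2), the denominator can be replaced by $1792\,\kappa\ln(80/\varepsilon)$.*

The proof is in Appendix F. It charges each destination a shadow price for the channel and applies Section IV with that price added to $c$. The bound does not depend on the number of destinations, the range of their values, or the shapes of their AoI costs.

## VI. Lower Bounds

All results in this section use one destination.

### A. Tightness of the Guarantee

**Theorem 2.** *Let $c=0$. For all large $T$ there is a prior under which a deterministic arbitrage-free menu earns $\Omega(\log\log T)$, while every tier menu, every quantity-based pricing and every menu of the form (2) earns $O(1)$.*

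The proof is in Appendix G. The profitable offers use different refresh rates in different parts of the frame.

### B. Comparison with the Three Earlier Schemes

**Proposition 3.** *Let $c=0$ and $N\ge9$. There is a prior under which a tier menu earns $\lfloor\sqrt N\rfloor/2$, while every menu of the form (2) and every arbitrage-free quantity-based pricing earns at most $6$.*

The proof is in Appendix H. So none of the three schemes in [1], if kept arbitrage-free, can replace tiers in Theorem 1.

### C. Menus That Permit Arbitrage

Let $\operatorname{part}(T)$ be the number of integer partitions of $T$. Hardy and Ramanujan [18] proved that $\operatorname{part}(T)=\exp((\pi\sqrt{2/3}+o(1))\sqrt T)$.

**Theorem 3.**

*(a) Let $c=0$. Under every prior, a deterministic menu earns at most $2\operatorname{part}(T)$ times the supremum of tier profits.*

*(b) Let $c=0$. Under some prior, a deterministic menu has positive profit at least $\operatorname{part}(T)/(4T^8)$ times that of every tier menu. The same holds against every scheme that charges a fee and a price $p_k(t)$ for a $k$-th update in slot $t$, all nonnegative.*

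*(c) As $T\to\infty$, there are instances with $c>0$ and $\varepsilon\to0$ in which an arbitrage-free menu of margin $\varepsilon$ beats every tier menu by a factor $(\ln(1/\varepsilon))^{1-o(1)}$.*

The proof is in Appendix I. Part (b) shows that Theorem 1 needs a restricted benchmark, even if the source combines time, quantity and subscription. Part (c) shows that its margin term cannot be replaced by a smaller power of $\log(1/\varepsilon)$.

## VII. Conclusions

In the periodic model with independent private AoI costs, bounded $\kappa$ and a margin bounded away from zero, menus of at most $\log_2T$ nested subscriptions come within a tight factor $\Theta(\log\log T)$ of all arbitrage-free mechanisms. Under the same conditions, pricing individual slots gains at most a constant factor over them.

We did not optimize the constants. Discounting, correlated destinations and the best dependence on $\kappa$ remain open.

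## Appendix: Proofs

### A. Proof of Lemma 1

Part (a) follows from (1) and the fact that $H_d$ counts the windows met by $S$. The inequality in (b) also follows from (1). If the gap lengths differ by at most one, they are all at least $d$ or all at most $d$, which gives equality.

For (c), add the slots of $B'\setminus B$ one at a time. Adding a slot to the empty schedule increases $H_d$ by $d$. Splitting a gap of length $\ell$ into parts $a\le\ell-a$ increases it by
$$\min\{d,\ a,\ (\ell-d)^+\}.\tag{3}$$
Both increments, divided by $d$, are nonincreasing in $d$. ∎

### B. Proof of Lemma 2

Since $H_d(S)\le d|S|$, we have $v''(S)\le c|S|$. Hence $v[K_i]-cK_i\le v'[K_i]$, which gives the upper bound.

The lower bound is trivial if $w'=0$. Otherwise $\sum_dd\,w''_d=c$. For $K\le K^*$ and $d\le d^*$ we have $Kd\le T$. So $v''[K]=cK$ and $v[K]-cK=v'[K]$. ∎

### C. Proof of Lemma 3

Put $\delta_j=V(k_j)-V(k_{j-1})\ge0$. Since markups are nondecreasing, the destination's utility at scale $\alpha$ is
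$$U(\alpha)=\max_{0\le j\le s}\big(V(k_j)-\alpha q_j\big).$$
For all but finitely many $\alpha$, the profit is $-\alpha U'(\alpha)$. The expected profit is therefore
$$\frac{U(\beta/8)-U(M/4)}{\ln(2M/\beta)}.$$

We also have
$$\sum_j(\delta_j-\alpha q_j)^+\le U(\alpha)\le\sum_j(\delta_j-\alpha q_j/M)^+.$$
For the left inequality, choose the last $j$ with $\delta_j>\alpha q_j$, if there is one. For the right one, use $q_j\ge(q_1+\dots+q_j)/M$. Consequently
$$U(\beta/8)-U(M/4)\ge\sum_j\big[\min\{\delta_j,q_j/4\}-\min\{\delta_j,\beta q_j/8\}\big].$$
Every term is nonnegative. If $X_j\ge\beta q_j$, then $\beta q_j\le\min\{X_j,q_j\}$, so term $j$ is at least $(\frac14-\frac18)\min\{X_j,q_j\}$. ∎

### D. Proof of Proposition 1

*Step 1: the ladder.* Put $\beta=\eta/(2N)$, $d_j=T/2^j$ and $\varphi_j(S)=\mathbb E\,H_{d_j}(S)/T$. For $z>0$ define
$$\rho_j(z)=\sup_{(B,b)\text{ in the menu}}\big(\varphi_j(B)-2b/z\big)\in[0,1].$$
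This is nondecreasing in $z$ and nonincreasing in $j$.

Draw $u$ uniformly from $(0,1)$ and set $q_j=\inf\{z>0:\rho_j(z)>u\}$. Then $q_1\le\dots\le q_N$. For $0<z<z'$,
$$\Pr[z\le q_j\le z']\ge\rho_j(z')-\rho_j(z).\tag{4}$$
The ladder consists of the pairs $(K_j,q_j)$ with $q_j<\infty$. We scale it as in Lemma 3 with $M=N$.

*Step 2: the value of each step.* Fix a type. Partition $\{1,\dots,T\}$ into the classes $C_j=\{d:d_j<d\le2d_j\}$, adding $d=1$ to $C_N$. Define
$$W_j=T\sum_{d\in C_j}w'_d\,\frac d{d_j}=2K_j\sum_{d\in C_j}d\,w'_d.$$
If $W_j>0$, then $d^*\le2d_j=T/K_j$, so $K_j\le K^*$. Also $K_jd\le T$ for $d\in C_j$. Lemma 2 gives
$$V(K_j)-V(K_{j-1})=v'[K_j]-v'[K_{j-1}]\ge\frac{K_j}2\sum_{d\in C_j}d\,w'_d=\frac{W_j}4.$$
Thus Lemma 3 applies with $X_j=W_j$. The remaining sums run over the $j$ with $W_j>0$.

*Step 3: the original payment.* Fix $\gamma>0$ and choose offers $(B_j,b_j)$ with
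$$W_j\varphi_j(B_j)-2b_j\ge W_j\rho_j(W_j)-\gamma.\tag{5}$$
Draw $S$ and all the $B_j$ independently, and let $B=\bigcup_jB_j$. The menu is arbitrage-free and $(S,p)$ is optimal, so
$$\mathbb Ev(S)-p\ge\mathbb Ev(B)-\sum_jb_j.$$
Using Lemma 2, then Lemma 1(c), then submodularity, we obtain
$$\begin{aligned}p-c\,\mathbb E|S|&\le\sum_jb_j+\mathbb E\big[v'(S\cup B)-v'(B)\big]\\&\le\sum_j\Big(b_j+W_j\big[\varphi_j(S\cup B)-\varphi_j(B)\big]\Big)\\&\le\sum_j\Big(b_j+W_j\big[\varphi_j(S\cup B_j)-\varphi_j(B_j)\big]\Big).\end{aligned}\tag{6}$$

Definition 1, applied to the two offers $(S,p)$ and $(B_j,b_j)$, gives
$$W_j\varphi_j(S\cup B_j)-2\beta(p+b_j)\le W_j\rho_j(W_j/\beta).\tag{7}$$
By (5), (7) and $2\beta\le1$, term $j$ in the last line of (6) is at most
$$W_j\big[\rho_j(W_j/\beta)-\rho_j(W_j)\big]+2\beta p+\gamma.$$
Sum over $j$, let $\gamma\to0$ and apply (4):
$$(1-\eta)p-c\,\mathbb E|S|\le\sum_jW_j\Pr\big[W_j\le q_j\le W_j/\beta\big].$$

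On the event in brackets, $X_j\ge\beta q_j$ and $\min\{X_j,q_j\}=W_j$. Lemma 3 now gives the claim, since $2N/\beta=4N^2/\eta$. ∎

### E. Proof of Proposition 2

Put $\beta=\eta/5$ and $\lambda=\ln(20/\eta)$, and write $p(S)=\sum_{t\in S}p_t$. Call a slot *available* if its price is finite; we may assume that one exists. Let its *level* $r_t$ be the largest integer power of two not exceeding $p_t$, with $r_t=0$ if $p_t=0$.

*Step 1: ordering the slots.* First insert an available slot $t_0$ of least level. While the interior of some gap contains an available slot, insert one of least level in that gap. Among those, choose one nearest the midpoint of the gap.

For $t\ne t_0$, the *gap of $t$* is the open gap that it splits. Let $\ell_t$ be its length and $a_t\le\ell_t/2$ the length of its shorter part, choosing one part in case of a tie. Put $a_{t_0}=T$.

Fix a type and an optimal schedule $S\ne\emptyset$, since the claim is trivial for $S=\emptyset$. Give each window of length $d$ the weight $w'_d$. A window is *owned* by the first inserted slot that it contains. Let $m_t$ be the total weight owned by $t$. By (3),
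$$m_{t_0}=v'[1],\qquad m_t=\sum_dw'_d\min\{d,a_t,(\ell_t-d)^+\}\quad(t\ne t_0).$$
Call $t$ *weak* if $m_t<\beta r_t$.

*Step 2: weak slots matter little.* We claim that, for each available slot $s$, the windows that contain $s$ and have a weak owner weigh at most $5\beta r_s$ in total.

If $t_0$ is weak, it contributes at most $\beta r_s$. Every other owner has $s$ in its gap. These gaps are nested, and these owners have levels at most $r_s$.

Fix a level $r>0$. Let $t\ne t_0$ be the earliest weak slot of level $r$ whose gap contains $s$, if there is one. Consider a window containing $s$ that is owned by a weak level-$r$ slot other than $t_0$. It lies in the gap of $t$. It therefore contains one of at most two slots of that gap: the nearest level-$r$ slot at or before $s$, and the nearest one at or after $s$.

Neither of these is closer to the midpoint than $t$. By (3), the windows of the gap through either one weigh at most $m_t<\beta r$. Summing $2\beta r$ over the powers of two $r\le r_s$ gives $4\beta r_s$, which proves the claim.

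*Step 3: the usage payment.* Let $B=\{t:m_t\ge r_t\}$. Optimality of $S$ and Lemma 2 give
$$p(S)-c|S|\le p(B)+v'(S\cup B)-v'(B).$$
A window that meets $S$ and misses $B$ has its owner outside $B$. Step 2 and $p_t\le2r_t$ then give
$$\big(p(S)-c|S|\big)^+\le\eta\,p(S)+2\sum_{t\text{ not weak}}\min\{m_t,r_t\}.\tag{8}$$

*Step 4: the ladder.* Choose uniformly one of the $T$ unit arcs between consecutive slots. List $t_0$, followed in order of insertion by the slots $t_1,t_2,\dots$ whose shorter part contains this arc. Slot $t$ is listed with probability $a_t/T$. Along the list the levels are nondecreasing, and
$$2a_{t_i}\le\ell_{t_i}\le a_{t_{i-1}}.$$
Keep those $t_i$ whose index $i$ lies in a uniformly random residue class modulo $3$.

For a kept slot $t$, let $k(t)$ be the smallest tier size that is at least $T/(2a_t)$. Then $k(t)\le T/a_t$. Give this size the base markup $r_tT/a_t$. These markups grow at least eightfold from one kept slot to the next, so $M=2$ is admissible.

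Let $k^-$ be the size given to the previous kept slot, or $0$ if there is none. For $t\ne t_0$ we have $k^-\le T/(4\ell_t)<k(t)$. We have thus defined a ladder, and it does not depend on the type.

We check the hypothesis of Lemma 3 with $X=m_tT/a_t$. It is trivial if $m_t=0$, and for $t_0$ it follows from $V(1)=v'[1]$. In the remaining case $d^*<\ell_t$, so
$$\tilde k:=\min\{k(t),K^*\}\ge\frac T{2\max\{a_t,d^*\}}\ge k^-.$$
For $d^*\le d<\ell_t$ we have
$$\min\{\tilde kd,T\}\ge\frac T2\min\Big\{\frac d{a_t},1\Big\},\qquad k^-d\le\frac T4\min\Big\{\frac d{a_t},1\Big\}.$$
Lemma 2 now yields
$$V(k(t))-V(k^-)\ge v'[\tilde k]-v'[k^-]\ge\frac T{4a_t}\sum_{d<\ell_t}w'_d\min\{d,a_t\}\ge\frac X4.$$

Each slot is kept with probability $a_t/(3T)$. By Lemma 3, the expected profit $g_1$ of this ladder is at least $\frac1{24\lambda}\sum_{t\text{ not weak}}\min\{m_t,r_t\}$. With (8),
$$\big(p(S)-c|S|\big)^+\le\eta\,p(S)+48\lambda g_1.\tag{9}$$

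*Step 5: the fee.* Take a second ladder with the single size $K_N$, base markup $\pi_0$, and $M=2$. Let $X=v'(\mathbb Z_T)$. Since $K^*d\ge T/2$ for $d\ge d^*$, we have $V(K_N)\ge X/2$. By Lemma 3, its expected profit $g_2$ satisfies
$$\min\{X,\pi_0\}\le\beta\pi_0+8\lambda g_2.\tag{10}$$

The destination could have bought nothing, so the original profit is at most $v(S)-c|S|\le X$. Hence
$$\pi_0+p(S)-c|S|\le\min\{X,\pi_0\}+\big(p(S)-c|S|\big)^+.$$
Use the two ladders with probabilities $6/7$ and $1/7$. Adding (9) and (10) completes the proof. ∎

### F. Proof of Theorem 1

Put $\eta=\varepsilon/4$, and let $L\ge1$ be the denominator in Proposition 1 or 2, as appropriate. In the given mechanism, let $\Phi_i$, $R_i$ and $y_i$ be the expected profit, payment and number of updates for destination $i$.

*Step 1: the menus.* We construct for each $i$ a random tier menu that sells at most $y_i$ updates in expectation and earns at least $(\Phi_i/2-\eta R_i)/L$. If $\Phi_i\le0$, offer nothing.

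Otherwise $y_i>0$, because nobody pays for an empty schedule. Set $\sigma_i=\Phi_i/(2y_i)$. Draw an independent copy of the menu that $i$ faces, and apply the proposition to it with cost $c+\sigma_i$. That menu is independent of the type of $i$. So the resulting expected profit $g_i$, measured at cost $c+\sigma_i$, satisfies
$$g_i\ge\max\{0,(\Phi_i/2-\eta R_i)/L\}.$$

The result is also a tier menu for the true cost $c$. Let $y_i'$ be the expected number of updates it sells. If $y_i'\le y_i$, use it as it is. If $y'_i>y_i$, use it with probability $y_i/y_i'$ and otherwise offer nothing. Its true profit is then at least $\sigma_iy_i=\Phi_i/2$.

Both requirements hold in either case. The profits of these menus are nonnegative, and their sum is at least $(\Phi/2-\eta R)/L=\Phi/(4L)$.

*Step 2: eligibility.* In each slot, the given mechanism serves at most $\kappa$ destinations within distance two of $i$. Their values $y_j$ therefore sum to at most $\kappa T$, and Algorithm 1 sells them at most $T/4$ updates in expectation.

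By Markov's inequality, $i$ is eligible with probability at least $1/2$. Eligibility is independent of its type and its menu. The expected profit is thus at least
$$\frac1{8\kappa}\cdot\frac\Phi{4L},$$
which gives both stated bounds.

*Step 3: phases.* A destination and its neighbors are all within distance two of one another. The last of them to buy was eligible and bought at most $T/2$ updates. Together they therefore buy at most $T$.

A buyer of size $K$ needs one residue class modulo $T/K$. A neighbor placed earlier has size $K'\ge K$ and occupies exactly $K'/K$ of these classes. So at most $(T-K)/K$ of the $T/K$ classes are blocked, and a free one exists. ∎

### G. Proof of Theorem 2

*The prior.* By Bertrand's postulate, choose a prime $b\in[\sqrt N/4,\sqrt N/2]$. Put $n=b^2$ and $\Lambda=\lfloor\log_2b\rfloor$. Let $J$ be the power of two in $[2n,4n)$. Cut the frame into $J$ equal segments, numbered from $0$ and starting at slot $0$. Their length $T/J$ is a multiple of $2^n$.

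For $0\le k<\Lambda$ and $0\le e<b$, define the *line*
$$A_{k,e}=\{xb+((kx+e)\bmod b):0\le x<b\}\subseteq\{0,\dots,n-1\}.$$
A line has one element in each *block* $\{xb,\dots,xb+b-1\}$. Lines with different $k$ share exactly one element.

For each *round* $r\in\{0,\dots,n-1\}$ and each $(k,e)$, put $Z=2^{1+r\Lambda+k}$. Type $(r,k,e)$ has probability $1/(bZ)$. Its weights are $w_{2^i}=Z/(bT)$ for $i\in A_{k,e}$, and zero otherwise. The remaining probability goes to the zero type, to which we assign $Z=0$ and a uniformly random line. Then $\Pr[Z\ge z]\le2/z$ for all $z>0$.

*The arbitrage-free menu.* Offer $(r,k,e)$ costs $Z/(8J)$. For each $i\in A_{k,e}$, it contains all multiples of $2^i$ in segment $i+r$. The menu consists of all unions of these offers at their summed prices.

Suppose that type $(r,k,e)$ pays less than $Z/(8J)$. It then holds only offers from earlier rounds, together with fewer than $2^k\le b/2$ offers from round $r$ with smaller $k$. More than $b/2$ indices $i\in A_{k,e}$ lie on none of those round-$r$ lines.

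For each such $i$, the destination holds only multiples of $2^{i+1}$ in segment $i+r$. Strictly between two consecutive multiples of $2^{i+1}$ there are $2^i$ windows of length $2^i$, and all of them contain the midpoint. Adding its own offer therefore meets at least $T/(2J)$ new windows of length $2^i$. The total gain exceeds
$$\frac b2\cdot\frac Z{bT}\cdot\frac T{2J}=\frac Z{4J},$$
which is more than the price of that offer. This contradicts optimality. The revenue is thus at least $n\Lambda/(8J)\ge\Lambda/32=\Omega(\log\log T)$.

*Quantity-based pricing.* Fix $K\le K'$ and put
$$g_i=\frac{\min\{K'2^i,T\}-\min\{K2^i,T\}}T,\qquad G=\sum_{i=0}^{n-1}g_i.$$
A type with line $A$ has $v[K']-v[K]=ZY$, where $Y=\frac1b\sum_{i\in A}g_i$.

The sequence $g_i$ is unimodal. Set aside a block containing a peak and its at most two neighbors. On each other block, the maximum of $g$ is at most its average on the next block toward the peak. Hence
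$$Y\le G/n+Y_1+Y_2+Y_3,$$
where $Y_1,Y_2,Y_3$ are the contributions of the blocks set aside.

Given $(r,k)$, the line's element in any fixed block is uniform. So each $Y_s$ is independent of $Z$, and $\sum_s\mathbb EY_s\le G/n$. If $ZY\ge z$, then one of the four terms, multiplied by $Z$, is at least $z/4$. The tail bound on $Z$ gives
$$\Pr\big[v[K']-v[K]\ge z\big]\le\frac{16G}{nz}.\tag{11}$$

Now fix a tariff $Q$. For $l\in\mathbb Z$, let $K^{(l)}$ be the largest $K$ with $Q(K)\le2^l$. A type whose payment lies in $(2^{l-1},2^l]$ prefers its choice to $K^{(l-2)}$, so
$$v[K^{(l)}]-v[K^{(l-2)}]\ge2^{l-2}.$$
Let $G_l$ be the value of $G$ for this pair. Telescoping gives $\sum_lG_l\le2n$. By (11), the revenue is at most $\sum_l64G_l/n\le128$.

A tier menu presents the same values and prices as a quantity-based pricing, so it also earns at most $128$. Proposition 2 with $\eta=1/2$ then bounds the revenue of menus of the form (2) by a constant. ∎

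### H. Proof of Proposition 3

Let $n=\lfloor\sqrt N\rfloor\ge3$. For $s=1,\dots,n$, put $Z_s=T^s$. Type $s$ has probability $1/Z_s$. Its weights are $w_{2^i}=Z_s/(nT)$ for $N-sn<i\le N-(s-1)n$, and zero otherwise. The remaining probability goes to the zero type.

*Tiers.* Offer tier $sn$ at price $Z_s/2$, for each $s$. This tier gives type $s$ its full value $Z_s$, and every smaller offered tier gives it at most $Z_s/n$. So type $s$ pays $Z_s/2$, and the revenue is $n/2$.

*Menus of the form (2).* The fee is paid only by types with $Z_s\ge\pi_0$, so it raises at most $2$.

For a purchased slot $t\in S$, let $\ell_t$ be the length of the gap left by deleting it, with $\ell_t=T$ if $S=\{t\}$. Then $\sum_t\ell_t\le2T$. The price of $t$ is at most its marginal value. By Appendix A, this is at most
$$\frac{Z_s}{nT}\sum_{i\ge0:\,2^i\le\ell_t}2^i\le\frac{2\ell_tZ_s}{nT}.$$
So type $s$ pays at most $4Z_s/n$ for slots, and slots raise at most $4$ in expectation.

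*Arbitrage-free quantity-based pricing.* Let $\mu$ be the least price of a nonempty schedule. The $T$ rotations of that schedule cover the frame, so nobody pays more than $T\mu$. Types with $Z_s<\mu$ pay nothing. The revenue is at most $\sum_{s:Z_s\ge\mu}\min\{1,T\mu/Z_s\}\le3$. ∎

### I. Proof of Theorem 3

(a) By (1), the value of a nonempty schedule depends only on the partition of $T$ formed by its gaps. For each partition, only offers of least price can be sold. At price $z$ they raise at most $z\Pr[v(\mathbb Z_T)\ge z]$. Since $v[K_N]\ge v(\mathbb Z_T)/2$, selling tier $N$ at just under $z/2$ raises at least half of this in the limit. Sum over the partitions.

(b) The vector $h(S)=(H_1(S),\dots,H_T(S))$ determines the partition, because $H_d-H_{d-1}$ counts the gaps of length at least $d$, with $H_0=0$. Its squared norm is a positive integer at most $T^3$.

Hence there are $n=\lceil\operatorname{part}(T)/T^3\rceil$ schedules $S_1,\dots,S_n$ with distinct vectors of the same squared norm $\nu>1$. Rotate them so that each contains slot $0$. By Cauchy–Schwarz and integrality,
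$$\langle h(S_k),h(S_j)\rangle\le\nu-1\qquad(j\ne k).$$

Let type $k$ have weights $2^kh(S_k)$ and probability $2^{-k}$. The remaining probability goes to the zero type. Offer $S_k$ at price $2^k$. Type $k$ obtains utility $2^k(\nu-1)$ from its own offer and strictly less from every other one. The revenue is therefore $n$.

Type $k$ has $v(\mathbb Z_T)\le2^kT^3$, so for all $z>0$,
$$z\Pr[v(\mathbb Z_T)\ge z]\le2T^3.\tag{12}$$
Each scheme in the statement has at most $T^2+1\le2T^2$ price components. A component $z$ is paid at most once, and only by types with $v(\mathbb Z_T)\ge z$. By (12), the scheme earns at most $4T^5$. The ratio is at least $n/(4T^5)$, as claimed.

(c) Put $c=2^nT^3$, and add $c$ to $w_1$ for each nonzero type in (b). Since $H_1(S)=|S|$, the net value $v(S)-c|S|$ equals the old value. Offer $S_k$ at price $2^k+c|S_k|$, together with all unions at their summed prices. This menu is arbitrage-free.

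A union of two or more offers pays for slot $0$ at least twice, and so has negative utility. Each type therefore chooses as in (b). The profit is $n$, and the revenue lies between $c/2$ and $n+cT$. Since $n$ grows faster than every power of $T$, we get $\ln(1/\varepsilon)=\Theta(n)$.

A markup $z$ is paid only by types whose old value for $\mathbb Z_T$ is at least $z$. By (12), a tier menu has profit at most $2NT^3$. The ratio is at least $n/(2NT^3)=n^{1-o(1)}$. ∎
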